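# Sharp Remainder Bounds for Switching-Time Expansions of Hybrid Autonomous Systems with State Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well the cost of a hybrid autonomous system with state jumps and a given sequence of active subsystems is approximated by its Taylor polynomials in the $K$ switching instants. Xu and Antsaklis obtained the second-order expansion with an unspecified remainder. We bound the remainder of every order $p$, for all admissible variations, by $C^{p+1}\rho^{\lceil (p+1)/2\rceil}\ell^{\lfloor (p+1)/2\rfloor}$. Here $\ell$ is the total change of the dwell times, and $\rho\le\ell$ is a seminorm in which changes of opposite sign can cancel. The constant depends only on the horizon and on bounds for $p+1$ derivatives of the subsystems and costs and $p+2$ derivatives of the compositions of jumps, with switching costs counted as jumps. Given these bounds, it does not depend on $K$, and the exponents are optimal. For smooth problems with finitely many subsystems and jumps of bounded total size, we determine the worst-case remainder of each individual variation up to a constant factor. For analytic data with fixed bounds, horizon and dimension, we show that polynomially many Taylor series represent the cost on the whole admissible set.

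## 1 Introduction

In a hybrid system, periods of continuous evolution alternate with discrete events. An event may change the governing differential equation and may also displace the state. When the subsystems have no continuous input and their order is given, the only decisions left are the switching instants, and optimal control reduces to minimizing a function $J(t_1,\dots,t_K)$.

Numerical methods for this problem rely on local expansions of $J$. Xu and Antsaklis [18, Theorem 3.1] gave the expansion to second order for nonlinear subsystems with state jumps and switching costs. Adjoint formulas for the gradient are developed in [1, 5, 14], and second derivatives and efficient Newton-type methods in [9, 10, 12, 16]. These works are concerned with the coefficients of the expansion and their use. The remainder in [18] is described only as consisting of higher order terms. This does not tell us how far the instants may move before the expansion fails, or whether that range shrinks as $K$ grows.

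In this paper we estimate the remainder. Let $\ell$ be the sum of the absolute changes of the dwell times. Let $\rho\le\ell$ measure their net effect over runs of consecutive subsystems (Definition 3.1). Without jumps, $\rho$ is at most the largest net change in the times spent in the individual subsystems during such a run. There are three results.

1. Theorem 3.1 bounds the remainder of order $p$ by $C^{p+1}\rho^{\lceil (p+1)/2\rceil}\ell^{\lfloor (p+1)/2\rfloor}$. The constant depends only on the horizon and on derivative bounds for the subsystems, the costs and the compositions of jumps (Assumption 2.1). The jumps may be large and noninvertible. Since $\ell$ never exceeds twice the horizon, the quadratic model of [18] has error $O(\rho^2)$, even when every dwell time changes by its own length. Example 6.1 shows that the bound is attained at every scale, up to a factor depending on $p$.
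2. For smooth problems with finitely many subsystems and jumps of bounded total size, Theorem 4.1 gives matching upper and lower bounds on the worst-case remainder of each individual variation.
3. For analytic data, Theorem 5.1 makes the expansion global. The Taylor series at no more than $(K+1)^U$ nominal points represent $J$ on the entire admissible set, where $U$ depends only on the dimension, the horizon and the bound in Assumption 2.1.

The closest estimates known to us concern systems without jumps. Sager, Bock and Diehl [15] bound the change of the state by the integrated change of the control, which corresponds to our case $p=0$. Beauchard, Le Borgne and Marbach [4, Section 7] prove estimates of all orders in terms of the integrated input for scalar-input systems, and show that these fail for several inputs. The obstruction is that small, fast oscillations generate Lie brackets, an effect studied in [11]. Expansions in variation norms of a driving path are due to Li and Lyons [13] and, for rough paths, to Inahama [8] and the authors cited there. Lipschitz estimates for related discrete systems are given in [3].

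Compared with these works, we allow jumps and use no variation norm of a rough path. The gain is visible already at second order. For the variations in Example 6.1, the cube of a homogeneous rough path norm is at least of order $(\rho\ell)^{3/2}$, whereas the remainder has order $\rho^2\ell$.

Several of our tools are classical: the operator notation of [2], integration by parts as in [11, 15], comparison with an auxiliary flow as in [4, 17], and Cauchy's method of majorants. The step that handles general jumps is a form of integration by parts that never inverts a jump (Lemma 3.3).

Section 2 states the problem and the assumptions. Section 3 derives the expansion and its remainder. Section 4 treats jumps of bounded total size, and Section 5 gives the global representation. Section 6 contains examples and Section 7 concludes. The lemmas are proved in Appendix A.

## 2 Problem Formulation

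Let $N=K+1$. The subsystems
$$\dot x=f_k(x),\qquad k=1,\dots,N,\tag{2.1}$$
are active in this order, and the same vector field may occur many times. We call the period in which subsystem $k$ is active *arc $k$*. At the $k$-th switching the state jumps according to
$$x(t_k^+)=\gamma^k\big(x(t_k^-)\big).\tag{2.2}$$
If several instants coincide, their jumps are applied in order.

**Problem 2.1** *Given $t_0<t_f$ and $x(t_0)=x_0$, minimize*
$$J(\hat t)=\psi\big(x(t_f)\big)+\int_{t_0}^{t_f}L(x)\,dt+\sum_{k=1}^K\psi^k\big(x(t_k^-)\big)\tag{2.3}$$
*over $\mathcal T=\{\hat t=(t_1,\dots,t_K): t_0\le t_1\le\dots\le t_K\le t_f\}$.* □

We assume throughout that the trajectory exists for every $\hat t\in\mathcal T$. Put $T=t_f-t_0$ and $t_N=t_f$. A *variation* of $\hat t\in\mathcal T$ is a vector $h$ with $\hat t+h\in\mathcal T$. With $h_0=h_N=0$, define the dwell times, their changes and the total change by
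$$\tau_k=t_k-t_{k-1},\qquad \eta_k=h_k-h_{k-1},\qquad \ell=\sum_{k=1}^N|\eta_k|\le 2T .\tag{2.4}$$
We study the Taylor polynomial and its remainder,
$$P_p(\hat t;h)=\sum_{|\alpha|\le p}\frac{\partial^\alpha J(\hat t)}{\alpha!}h^\alpha,\qquad R_p(\hat t;h)=J(\hat t+h)-P_p(\hat t;h).\tag{2.5}$$

### 2.1 A Reduction and the Assumptions

Append to the state a coordinate that starts at $0$, has derivative $L(x)$, and increases by $\psi^k(x)$ at the $k$-th jump. Adding this coordinate to $\psi$ puts the cost in the form
$$J=\psi\big(x(t_f)\big).$$
From now on $x\in\mathbb R^n$, $f_k$, $\gamma^k$ and $\psi$ refer to the problem in this form.

Let $\Phi_k^u$ be the flow of $f_k$, and write $X_k\varphi=D\varphi\, f_k$. The compositions of jumps are
$$\Gamma_{l,k}=\gamma^{l-1}\circ\dots\circ\gamma^k\quad(k<l),\qquad \Gamma_{k,k}=\mathrm{id}.$$
Let $\Omega_k$ be the set of states that can be visited on arc $k$. It consists of the points
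$$\Phi_k^u\circ\gamma^{k-1}\circ\Phi_{k-1}^{\tau_{k-1}}\circ\dots\circ\gamma^1\circ\Phi_1^{\tau_1}(x_0),\qquad \tau_i,u\ge0,\quad \tau_1+\dots+\tau_{k-1}+u\le T.$$
Each $\Omega_k$ is compact, and $\Gamma_{l,k}(\Omega_k)\subset\Omega_l$ because dwell times may vanish. Derivatives are measured in the Euclidean operator norm of multilinear maps.

**Assumption 2.1** *Let $r\in\{1,2,\dots,\infty\}$ and $\beta\ge1$. The maps $f_k,\psi$ are $C^r$, the maps $\gamma^k$ are $C^{r+1}$, and for all $k\le l$,*
$$\begin{aligned}
\|D^mf_k\|&\le m!\,\beta^{m+1}&&\text{on }\Omega_k,&&0\le m\le r,\\
\|D^m\Gamma_{l,k}\|&\le m!\,\beta^{m}&&\text{on }\Omega_k,&&1\le m\le r+1,\\
\|D^m\psi\|&\le m!\,\beta^{m}&&\text{on }\Omega_N,&&1\le m\le r.
\end{aligned}\tag{2.6}$$
□

**Remark 2.1** For finite $r$, every problem with the stated smoothness satisfies (2.6) for some $\beta$, by compactness. The same holds with $r=\infty$ for real analytic data.

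One $\beta$ often serves for all $K$. Suppose, in terms of the original data, that $f_k$, $L$ and $\psi$ obey such bounds uniformly, and that the jumps are affine with linear parts of norm at most one. This covers translations, rotations and resets of coordinates. If the switching costs are constant, then $\beta$ is independent of $K$. If they are nonconstant with uniform derivative bounds, the same is true for the cost $J/K$. □

## 3 Expansions of the Cost Function

### 3.1 The Coefficients

For a function $\varphi$ of the state, put $E_k\varphi=\varphi\circ\Phi_k^{\tau_k}$ and
$$\Delta_k^{(m)}\varphi=\sum_{i=0}^m(-1)^i\binom mi X_k^{m-i}\big[(X_{k+1}^i\varphi)\circ\gamma^k\big].$$
The following formula is a routine application of the operator calculus of [2].

**Lemma 3.1** *If $f_k,\gamma^k,\psi$ are $C^p$ with $p\ge1$, then $J$ extends to a $C^p$ function near $\mathcal T$, and for $|\alpha|\le p$,*
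$$\partial^\alpha J(\hat t)=\big(E_1\Delta_1^{(\alpha_1)}E_2\Delta_2^{(\alpha_2)}\cdots E_K\Delta_K^{(\alpha_K)}E_N\psi\big)(x_0).\tag{3.1}$$

**Proof:** See Appendix A. □

For $|\alpha|\le2$ these are the derivatives computed in [18, Theorem 3.1].

### 3.2 The Remainder

Let Assumption 2.1 hold. For a $C^r$ map $H$ and $\lambda\ge1$, define
$$\|H\|_{k,\lambda}=\sup_{x\in\Omega_k}\ \sup_{0\le m\le r}\frac{\|D^mH(x)\|}{m!\,\lambda^{m+1}} .$$
This seminorm is nonincreasing in $\lambda$. The next lemma describes its behavior under transport by the jumps.

**Lemma 3.2** *If $k\le i\le j\le l$ and $\lambda\ge\beta$, then*
$$\big\|(D\Gamma_{l,j}\circ\Gamma_{j,k})\,(H\circ\Gamma_{i,k})\big\|_{k,6\beta\lambda}\le\|H\|_{i,\lambda}.$$

**Proof:** See Appendix A. □

For $k\le j\le l$, put
$$G_{l,j,k}=(D\Gamma_{l,j}\,f_j)\circ\Gamma_{j,k}.$$
This is the effect on arc $l$ of a short stay in subsystem $j$, when the state starts on arc $k$ and otherwise only jumps. Lemma 3.2 with $i=j$ and $H=f_j$ gives
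$$\|G_{l,j,k}\|_{k,6\beta^2}\le1.\tag{3.2}$$

**Definition 3.1 (Net Change)** *Let $B=144\beta^3$. The net change of a variation $h$ is*
$$\rho=\rho(h)=\max_{1\le k\le i\le i'\le l\le N}\Big\|\sum_{j=i}^{i'}\eta_j\,G_{l,j,k}\Big\|_{k,B}.\tag{3.3}$$
□

The function $\rho$ is a seminorm that does not depend on the nominal point $\hat t$. By (3.2), $\rho\le\ell$.

**Remark 3.1** Suppose that all $\gamma^k$ are the identity and that $f_j=g_{\mu(j)}$ for vector fields $g_1,\dots,g_M$. Then $G_{l,j,k}=f_j$, so
$$\rho\le\max_{i\le i'}\ \sum_{\mu=1}^M\Big|\sum_{i\le j\le i',\ \mu(j)=\mu}\eta_j\Big|.\tag{3.4}$$
The right side can be of order $\ell/K$. □

To follow the trajectory of $\hat t+sh$, we parameterize each arc by $[0,1]$. Order the set $I=\{1,\dots,N\}\times[0,1]$ lexicographically, and let $o=(1,0)$. For $s$ near $0$, define $x(a;s)$ at $a=(k,u)\in I$ by
$$\frac{\partial x}{\partial u}=(\tau_k+s\eta_k)f_k(x),\qquad x((k+1,0);s)=\gamma^k\big(x((k,1);s)\big),\qquad x(o;s)=x_0.\tag{3.5}$$
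Then $J(\hat t+sh)=\psi(x((N,1);s))$ and $x((k,u);0)\in\Omega_k$.

Let $d\theta$ and $d\eta$ be the measures on $I$ that equal $\tau_k\,du$ and $\eta_k\,du$ on arc $k$. Their total variations are $T$ and $\ell$. A point of $I$ used as a subscript of $f$, $X$, $\Gamma$ or $G$ stands for its arc. For $a\le b$, put
$$F_{b,a}=G_{b,a,a}=D\Gamma_{b,a}\,f_a,\qquad W_{b,a}=\int_a^bG_{b,c,a}\,d\eta(c).$$

**Lemma 3.3** *If $a$ lies on arc $k$, then $\|W_{b,a}\|_{k,B}\le\rho$. Moreover,*
$$\begin{aligned}
x(b;s)={}&\Gamma_{b,o}(x_0)+sW_{b,o}(x_0)+\int_o^bF_{b,a}\big(x(a;s)\big)\,d\theta(a)\\
&+s\int_o^b(X_aW_{b,a})\big(x(a;s)\big)\,\big(d\theta(a)+s\,d\eta(a)\big).
\end{aligned}\tag{3.6}$$

**Proof:** See Appendix A. □

In (3.6), an explicit factor $s$ comes with a factor of size $\rho$, and $s^2$ comes with a factor of size $\rho\ell$. The next lemma passes such information on to all Taylor coefficients. We state it for general weights because it is used again in Section 4.

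**Lemma 3.4** *Let $q\ge1$ and $A\ge1$, and let the data be $C^q$. Let $w_0=1,w_1,\dots,w_q$ be positive numbers with $w_iw_j\le w_{i+j}$, and let $\nu$ be a positive measure on $I$ of mass at most $\bar m$. Suppose that for each $b\in I$,*
$$x(b;s)=\sum_{j=0}^qs^j\Big(y_j(b)+\int_{a<b}Q^j_{b,a}\big(x(a;s)\big)\,d\nu(a)\Big)+o(s^q).\tag{3.7}$$
*Here each $Q^j_{b,a}$ is a linear combination of finitely many fixed $C^{q-j}$ maps, with bounded measurable coefficients depending on $(b,a)$. Suppose also that*
$$\|y_j(b)\|\le A^jw_j\quad(j\ge1),\qquad \big\|D^mQ^j_{b,a}(x(a;0))\big\|\le m!\,A^{m+j+1}w_j\quad(m+j\le q),\tag{3.8}$$
*and that $\|D^m\psi\|\le m!A^m$ on $\Omega_N$ for $1\le m\le q$. Then*
$$\frac1{q!}\Big|\frac{d^q}{ds^q}J(\hat t+sh)\Big|_{s=0}\Big|\le(16A\Lambda^2)^q\,w_q,\qquad \Lambda=A^2(1+\bar m)e^{A^2\bar m}.\tag{3.9}$$

**Proof:** See Appendix A. □

Combining the lemmas gives the main result.

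**Theorem 3.1** *Let $\hat t$ and $\hat t+h$ belong to $\mathcal T$. Coinciding instants are allowed.*

*(a) If $f_k,\gamma^k,\psi$ are $C^p$ with $p\ge1$, then $P_p$ has the coefficients (3.1), and $R_p=o(\|h\|^p)$ as $h\to0$.*

*(b) Under Assumption 2.1, for every integer $p$ with $0\le p<r$,*
$$|R_p(\hat t;h)|\le C^{p+1}\,\rho^{\lceil(p+1)/2\rceil}\,\ell^{\lfloor(p+1)/2\rfloor},\tag{3.10}$$
*where $C$ depends only on $\beta$ and $T$. In particular, if $r\ge3$, then*
$$|R_2(\hat t;h)|\le C^3\rho^2\ell\le2TC^3\rho^2.$$

*(c) If Assumption 2.1 holds with $r=\infty$, then $P_p(\hat t;h)\to J(\hat t+h)$ geometrically whenever $C^2\rho\ell<1$. This includes every variation with $\rho<1/(2TC^2)$.*

**Proof:** Part (a) follows from Lemma 3.1 and Taylor's theorem.

For (b), assume $h\ne0$, and put
$$q=p+1,\qquad w_j=\rho^{\lceil j/2\rceil}\ell^{\lfloor j/2\rfloor}.$$
If $\rho=0$, use any number in $(0,\ell]$ in its place and let it tend to zero. We have $w_iw_j=w_{i+j}$ unless $i$ and $j$ are both odd, and in that case $w_iw_j=(\rho/\ell)w_{i+j}\le w_{i+j}$.

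Let $d\nu=d\theta+|d\eta|/\ell$, which has mass $T+1$. Equation (3.6) has the form (3.7) with $y_0=\Gamma_{b,o}(x_0)$, $y_1=W_{b,o}(x_0)$ and
$$Q^0_{b,a}=\frac{d\theta}{d\nu}(a)F_{b,a},\qquad Q^1_{b,a}=\frac{d\theta}{d\nu}(a)X_aW_{b,a},\qquad Q^2_{b,a}=\frac{d\eta}{d\nu}(a)X_aW_{b,a}.$$
All other terms are zero. If $q=1$, the term in $s^2$ is absorbed in $o(s)$.

The densities satisfy $0\le d\theta/d\nu\le1$ and $|d\eta/d\nu|\le\ell$. At $x(a;0)$, (3.2) gives $\|D^mF_{b,a}\|\le m!B^{m+1}$ for $m\le r$. Lemma 3.3 and the Leibniz rule give, for $m<r$,
$$\frac{\|D^m(X_aW_{b,a})\|}{m!}\le\sum_{i=0}^m(i+1)\rho B^{i+2}B^{m-i+1}=\binom{m+2}2\rho B^{m+3}\le3^m\rho B^{m+3}.$$
Hence (3.8) holds with $A=3B^2$. Let $C=16A\Lambda^2$, with $\bar m=T+1$.

Since $\rho$, $\ell$ and $C$ do not depend on the nominal point, the bound (3.9) holds at every point of the segment from $\hat t$ to $\hat t+h$. Lagrange's form of the remainder gives (3.10).

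For (c), note that $\rho\le\ell$, so (3.10) implies $|R_p|\le(C^2\rho\ell)^{(p+1)/2}$. □

### 3.3 Computation of the Taylor Polynomials

The derivatives (3.1) need not be formed individually. Let $[s^j]$ denote the coefficient of $s^j$, and put $\xi_j=[s^j]x(\cdot\,;s)$. By (3.5),
$$\frac{d\xi_j}{du}=[s^j]\,(\tau_k+s\eta_k)f_k\Big(\sum_{i\le j}s^i\xi_i\Big),\qquad \xi_j^+=[s^j]\,\gamma^k\Big(\sum_{i\le j}s^i\xi_i^-\Big).$$
For a given $h$, the value $P_p(\hat t;h)$ therefore follows from one initial value problem with jumps, of dimension $n(p+1)$. This is standard Taylor arithmetic [7], and the work is linear in $K$.

**Remark 3.2** The bound on $R_2$ refers to the exact Hessian. Formula (3.65) of [18], proposed there for the second derivative of the cost-to-go, omits the second derivatives of the subsystems and jumps. For example, take a last arc of length $u$ with $\dot x=x^2$, $\psi(x)=x$ and $L=0$. That formula gives $0$, while the true value is $2u/(1-ux)^3$. The equations above include the omitted terms. □

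## 4 Systems with Finitely Many Subsystems and Jumps of Bounded Total Size

Theorem 3.1 describes a variation by two numbers. For the class considered in this section, the worst-case remainder can be determined for each variation separately.

Fix $p\ge0$, $q=p+1$, the horizon $T$, and a sequence $\mu(1),\dots,\mu(N)\in\{1,\dots,M\}$.

**Definition 4.1** *A problem with $C^\infty$ data belongs to the class $\mathcal C(\beta)$ if $f_k=g_{\mu(k)}$ and, on the convex hull $\Omega$ of $\bigcup_k\Omega_k$,*
$$\|D^mg_\mu\|\le\beta,\quad \|D^m(\gamma^k-\mathrm{id})\|\le\varepsilon_k\quad(0\le m\le q),\qquad \|D^m\psi\|\le\beta\quad(1\le m\le q),$$
*for some positive numbers $\varepsilon_k$ with $\sum_k\varepsilon_k\le\beta$.* □

Let $d\eta^\mu$ be the restriction of $d\eta$ to the arcs with $\mu(k)=\mu$. For a word $v=v_1\cdots v_j$ in the letters $1,\dots,M$, define
$$S^v(a,b)=\int_{a<c_1<\dots<c_j<b}d\eta^{v_1}(c_1)\cdots d\eta^{v_j}(c_j),\qquad S^\emptyset=1.$$
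Write $S^v_l(\eta)=S^v(o,(l,1))$. This is a homogeneous polynomial of degree $j$ in $\eta$. Put
$$\sigma_j=\max_{|v|=j,\ 1\le l\le N}|S_l^v(\eta)|,\qquad \sigma_j^*=\max_{m\ge1,\ j_1+\dots+j_m=j}\sigma_{j_1}\cdots\sigma_{j_m},\qquad\sigma_0^*=1,\tag{4.1}$$
where the $j_i$ are positive integers. These numbers depend only on $h$ and the sequence $\mu(\cdot)$.

**Theorem 4.1** *(a) There is $C'=C'(p,M,\beta,T)$ such that every problem in $\mathcal C(\beta)$ satisfies*
$$|R_p(\hat t;h)|\le C'\sigma^*_{p+1}\qquad\text{whenever }\hat t,\hat t+h\in\mathcal T.$$

*(b) There is $\beta_0=\beta_0(p,M,T)$ such that, whenever $\hat t,\hat t+h\in\mathcal T$, some problem in $\mathcal C(\beta_0)$ has $|R_p(\hat t;h)|=\sigma^*_{p+1}$. Its subsystems and jumps are linear, and its dimension is bounded in terms of $p$ and $M$.*

**Proof:** (a) Let $h\ne0$. Then $\sigma_1>0$, so the weights $w_j=\sigma_j^*$ are positive, and $w_iw_j\le w_{i+j}$ by definition. All constants below depend only on $p,M,\beta,T$.

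We first show that
$$|S^v(a,b)|\le\mathrm{const}\cdot\sigma_{|v|}^*\qquad(a\le b,\ |v|\le q).\tag{4.2}$$
Regard $S=(S^v)$ as an element of the tensor algebra over $\mathbb R^M$, truncated at degree $q$. Since $\sigma_i^*\sigma_j^*\le\sigma_{i+j}^*$, bounds of the form (4.2) pass to products and inverses of elements with constant term $1$. Chen's identity [6] gives
$$S(o,(l,u))=S(o,(l,0))\otimes\exp(u\eta_le_{\mu(l)}),\qquad S(a,b)=S(o,a)^{-1}\otimes S(o,b).$$
The element $S(o,(l,0))$ obeys the bound by (4.1), and the exponential obeys it because $|\eta_l|\le2\sigma_1$. This proves (4.2).

Next let $\Psi^s_{b,a}$ be the transition map from $a$ to $b$ of the auxiliary system $\partial x/\partial u=s\eta_kf_k(x)$, with no jumps. Define $V_\emptyset=\mathrm{id}$ and $V_{\mu v}=DV_v\,g_\mu$. Iterating the fundamental theorem of calculus gives the Chen–Fliess expansion
$$\Psi^s_{b,a}=\sum_{|v|\le q}s^{|v|}S^v(a,b)V_v+O(s^{q+1}).\tag{4.3}$$
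For the given smooth problem, this holds in $C^1$ on compact sets, uniformly in $a$ and $b$.

On arc $k$, the function $a\mapsto\Psi^s_{b,a}(x(a;s))$ has derivative $\tau_k(D\Psi^s_{b,a}f_k)(x(a;s))$. Adding its jumps, and writing $a_k=(k,1)$, we obtain
$$\begin{aligned}
x(b;s)={}&\Psi^s_{b,o}(x_0)+\int_o^b(D\Psi^s_{b,a}f_a)\big(x(a;s)\big)\,d\theta(a)\\
&+\sum_{a_k<b}\big(\Psi^s_{b,a_k}\circ\gamma^k-\Psi^s_{b,a_k}\big)\big(x(a_k;s)\big).
\end{aligned}$$
Let $\nu$ be $\theta$ plus an atom of mass $\varepsilon_k$ at each $a_k$, $k\le K$. Its mass is at most $T+\beta$. By (4.3), the last equation has the form (3.7) with
$$y_j(b)=\sum_{|v|=j}S^v(o,b)V_v(x_0),\qquad Q^j_{b,a}=\sum_{|v|=j}S^v(a,b)Z_{v,a}.$$
Here $Z_{v,a}=DV_v\,f_a$ away from the atoms, while
$$Z_{v,a_k}(x)=\int_0^1DV_v\big(x+\zeta(\gamma^k(x)-x)\big)\,\frac{\gamma^k(x)-x}{\varepsilon_k}\,d\zeta .$$
For $x\in\Omega_k$, the segment in this integral lies in $\Omega$. Derivatives of $Z_{v,a}$ of order at most $q-|v|$ involve derivatives of the data of order at most $q$. They are therefore bounded by a constant at $x(a;0)$. Together with (4.2), this gives (3.8) for a constant $A$. Lemma 3.4, applied along the segment from $\hat t$ to $\hat t+h$, proves (a).

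(b) Choose nonempty words $v^1,\dots,v^m$ of total length $q$ and arcs $l_1,\dots,l_m$ such that
$$\prod_i|S^{v^i}_{l_i}(\eta)|=\sigma_q^*.$$
Take state coordinates $z_v$, $|v|\le q$, and $u_1,\dots,u_m$. Initially $z_\emptyset=1$ and all other coordinates vanish. In subsystem $\mu$, let $\dot z_{v\mu}=z_v$ for $|v|<q$, with the remaining coordinates constant. At the end of arc $l$ we then have $z_v=S_l^v(\tau)$.

If $l_i<N$, let the jump after arc $l_i$ add $z_{v^i}$ to $u_i$. There are no other jumps. Let $\psi$ be the product of the $u_i$, with $z_{v^i}$ in place of $u_i$ when $l_i=N$. All coordinates are bounded by $\max(1,T)^q$ on $\Omega$, and at most $q$ jumps differ from the identity. The problem thus belongs to $\mathcal C(\beta_0)$ for some $\beta_0(p,M,T)$.

Its cost is $J=\prod_iS^{v^i}_{l_i}(\tau)$, which is homogeneous of degree $q$ in $\tau$. Hence $J(\hat t+sh)$ is a polynomial of degree at most $q$ in $s$. The remainder $R_p$ is its coefficient of $s^q$, namely $\prod_iS^{v^i}_{l_i}(\eta)$. □

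**Remark 4.1** For $\beta\ge\beta_0$, the worst-case error of the quadratic model over $\mathcal C(\beta)$ is therefore
$$\max\{\sigma_1^3,\ \sigma_1\sigma_2,\ \sigma_3\},$$
up to a factor independent of $K$, $\hat t$ and $h$. More generally, no remainder bound valid on this class can improve on Theorem 4.1(a) by more than a constant factor, even for a single variation. □

## 5 Global Representation of the Cost

We return to the general jumps of Assumption 2.1. The regions of convergence in Theorem 3.1(c) are balls of the seminorm $\rho$, and we now show that few such balls cover $\mathcal T$.

For a positive integer $U$, let $\mathcal T_U$ be the set of points of $\mathcal T$ whose dwell times are multiples of $T/U$. It has $\binom{K+U}{U}\le(K+1)^U$ elements.

**Theorem 5.1** *Let the data be real analytic on $\mathbb R^n$ and satisfy Assumption 2.1 with $r=\infty$. There is an integer $U$, depending only on $n$, $\beta$ and $T$, such that for every $\hat t\in\mathcal T$ some $\bar t\in\mathcal T_U$ satisfies*
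$$\big|J(\hat t)-P_p(\bar t;\hat t-\bar t)\big|\le2^{-(p+1)}\qquad\text{for all }p\ge0.\tag{5.1}$$

**Proof:** Let $\varepsilon=1/(48TC^2)$. It suffices to find $\bar t\in\mathcal T_U$ with $\rho(\hat t-\bar t)\le6\varepsilon$. Then $C^2\rho\ell\le1/4$, and (5.1) follows from (3.10). Put $\lambda=6\beta^2$, and choose an integer $m_0\ge0$ with $2^{-m_0}T\le\varepsilon$.

*Step 1: blocks.* Let $\tau$ be the dwell times of $\hat t$. Group consecutive arcs into nonempty blocks, extending each block as long as its total dwell time remains at most $\varepsilon$. A block then either is a single arc or has total time at most $\varepsilon$. Any two consecutive blocks have total time greater than $\varepsilon$, so there are at most $2T/\varepsilon+1$ blocks.

*Step 2: thinning a block.* Consider a block $\{i,\dots,i'\}$ with total time $\kappa$. Since $\|F_{b,a}(x(a;0))\|\le\beta^2$, equation (3.6) at $s=0$ shows that $\Omega_i$ lies in a ball of radius $\beta^2T$. A maximal $1/(4\lambda)$-separated subset $\Pi$ of $\Omega_i$ therefore has at most $(1+8\lambda\beta^2T)^n$ points.

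Associate with each arc $j$ of the block the vector consisting of the number $1$ and all partial derivatives of $G_{i',j,i}$ of order at most $m_0$ at the points of $\Pi$. The dimension of these vectors is at most some $d=d(n,\beta,T)$. By Carathéodory's theorem for cones, their combination with weights $\tau_j$ equals a combination with weights $\tau_j'\ge0$, at most $d$ of which are nonzero. The first coordinate shows that the total time is still $\kappa$.

Set
$$H=\sum_{j=i}^{i'}(\tau_j-\tau_j')G_{i',j,i}.$$
By (3.2), $\|H\|_{i,\lambda}\le2\kappa$. The derivatives of $H$ of order at most $m_0$ vanish on $\Pi$. Since $H$ is analytic on $\mathbb R^n$, it equals its Taylor series on the ball of radius $1/\lambda$ about each point of $\Pi$. Every $x\in\Omega_i$ is within $1/(4\lambda)$ of such a point. Re-expanding the series at $x$ gives
$$\frac{\|D^mH(x)\|}{m!\,(4\lambda)^m}\le\sum_{j>m_0}2\kappa\lambda^{j+1}\binom jm(4\lambda)^{-j}\le2\kappa\lambda\,2^{-m_0}.$$
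Thus $\|H\|_{i,4\lambda}\le2^{-m_0}\kappa$.

For $k\le i$ and $l\ge i'$, the chain rule gives
$$\sum_{j=i}^{i'}(\tau_j-\tau_j')G_{l,j,k}=(D\Gamma_{l,i'}\circ\Gamma_{i',k})(H\circ\Gamma_{i,k}).$$
Since $6\beta\cdot4\lambda=B$, Lemma 3.2 bounds the $\|\cdot\|_{k,B}$ seminorm of this sum by $2^{-m_0}\kappa$.

*Step 3: combining the blocks.* Thin every block, and let $\hat t'\in\mathcal T$ have dwell times $\tau'$. A range of summation in (3.3) consists of whole blocks and at most two proper parts of blocks. The whole blocks contribute at most $2^{-m_0}T\le\varepsilon$. A proper part belongs to a block of total time at most $\varepsilon$, so by (3.2) it contributes at most $2\varepsilon$. Hence $\rho(\hat t-\hat t')\le5\varepsilon$.

*Step 4: rounding.* At most $d'=d(2T/\varepsilon+1)$ entries of $\tau'$ are nonzero. Let $U=\lceil d'T/\varepsilon\rceil$. Round each nonzero entry up or down to a multiple of $T/U$, keeping the sum equal to $T$. The resulting point $\bar t\in\mathcal T_U$ satisfies $\rho(\hat t'-\bar t)\le d'T/U\le\varepsilon$. Therefore $\rho(\hat t-\bar t)\le6\varepsilon$. □

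**Remark 5.1** Small balls of the norm $\ell$ admit no such covering. Pair up the arcs, and share the time $T$ equally among the pairs. Give each share to one arc of its pair, according to a word of a binary code of relative distance $1/4$. This produces exponentially many points of $\mathcal T$ at mutual $\ell$-distance at least $T/2$. □

## 6 Examples

The first example shows that the bound (3.10) is sharp. The second concerns the smoothness needed for a second-order expansion.

**Example 6.1 (Sharpness)** Let $T=1$ and $x_0=0\in\mathbb R^2$, with no jumps and with the two subsystems
$$g_1(x)=(1,0)^T,\qquad g_2(x)=(0,x_1)^T.$$
Fix $p\ge0$, put $q=p+1$, and let
$$\psi(x)=x_1^{\,q-2\lfloor q/2\rfloor}\,x_2^{\lfloor q/2\rfloor}.$$
All trajectories stay in $[0,1]^2$, so Assumption 2.1 holds with $r=\infty$ and $\beta=q$, for every $K$.

Given $0<\rho_0\le\ell_0\le1$, let $\delta=\rho_0/6$, and let $d$ be the largest integer with $(4d+2)\delta\le\ell_0$. Then $d\ge1$ and $d\delta\ge\ell_0/10$. Use $N=4d+2$ arcs in the order $g_2,g_1,g_2,\dots,g_1$, with $\tau_k=1/N$ and
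$$\eta=\big(-\delta,\ \underbrace{\delta,\delta,-\delta,-\delta}_{\text{repeated }d\text{ times}},\ \delta\big).$$
The entries sum to zero and $\delta\le1/N$, so this is an admissible variation. We have $\ell=N\delta\le\ell_0$, and (3.4) gives $\rho\le2\delta\le\rho_0$.

The final coordinate $x_1$ is the sum of the dwell times in $g_1$. The final coordinate $x_2$ is the sum of $\tau_j\tau_k$ over $j<k$ with $f_j=g_1$ and $f_k=g_2$. Evaluated at $\eta$, these two forms equal $\delta$ and $d\delta^2$. The cost is homogeneous of degree $q$ in $\tau$, so $R_p$ is its value at $\eta$:
$$R_p=\delta^{\lceil q/2\rceil}(d\delta)^{\lfloor q/2\rfloor}\ge10^{-q}\,\rho_0^{\lceil q/2\rceil}\,\ell_0^{\lfloor q/2\rfloor}.$$
Thus (3.10) is attained at every scale $(\rho_0,\ell_0)$, up to a factor depending on $p$.

The same variation with $\delta=1/N$ doubles or removes every arc. Then $\ell=1$, so a bound by a power of $\ell$ does not tend to zero. Yet $\rho\le2/N$. For any two subsystems without jumps that satisfy Assumption 2.1 with $r=3$ and a fixed $\beta$, the quadratic model therefore has error $O(K^{-2})$. The linear model can have error of order $K^{-1}$, as the case $p=1$ shows. □

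**Example 6.2 (Smoothness)** In [18] the subsystems are assumed to be only $C^1$. This is not enough for a second-order expansion. Take $K=1$, $t_0=0$, $t_f=2$, $x_0=(-1,0)^T$, no jump, $\psi(x)=x_2$, and
$$f_1(x)=(1,0)^T,\qquad f_2(x)=(0,|x_1|^{3/2})^T.$$
Both fields are $C^1$, but $J(t_1)=(2-t_1)|t_1-1|^{3/2}$ has no second-order expansion at $t_1=1$. Hence $C^2$ cannot be replaced by $C^1$ in the case $p=2$ of Theorem 3.1(a). □

## 7 Conclusion

We have extended the second-order expansion of [18] to every order, with a sharp remainder bound valid for all admissible variations. Given the derivative bounds of Assumption 2.1, the estimate does not depend on the number of switchings. For smooth problems with finitely many subsystems and jumps of bounded total size, the worst-case remainder of each variation is determined by iterated integrals of the changes in the dwell times. For analytic data with fixed bounds, horizon and dimension, polynomially many expansions represent the cost everywhere.

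The constants $C$ and $U$ are large and have not been optimized. Theorem 5.1 is a representation result and does not by itself give an efficient method of global minimization. A natural next step is to study second-order algorithms whose trust regions are measured in the seminorm $\rho$.

## Appendix A: Proofs for Section 3

**Proof of Lemma 3.1:** The cost is a finite composition of $C^p$ flows and maps. Since flows have open domains, it extends to a $C^p$ function near $\mathcal T$.

By the group property of flows, moving $t_k$ by $h_k$ has the same effect as keeping the dwell times and replacing $\gamma^k$ by $\Phi_{k+1}^{-h_k}\circ\gamma^k\circ\Phi_k^{h_k}$. For $\varphi\in C^m$ with $m\le p$,
$$\frac{\partial^m}{\partial h_k^m}\,\varphi\circ\Phi_{k+1}^{-h_k}\circ\gamma^k\circ\Phi_k^{h_k}\Big|_{h_k=0}=(\partial_u-\partial_v)^m\,\varphi\circ\Phi_{k+1}^{v}\circ\gamma^k\circ\Phi_k^{u}\Big|_{u=v=0}=\Delta_k^{(m)}\varphi.$$
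Differentiating successively with respect to $h_K,h_{K-1},\dots,h_1$ gives (3.1). □

**Proof of Lemma 3.2:** Let $\kappa=\|H\|_{i,\lambda}$. Say that a map is majorized at a point by $\sum c_mz^m$ if $\|D^m(\cdot)\|/m!\le c_m$ there for $m\le r$. By the Leibniz and Faà di Bruno formulas, majorants may be multiplied and composed.

Fix $x\in\Omega_k$. After subtracting their values at $x$, the maps $\Gamma_{i,k}$ and $\Gamma_{j,k}$ are majorized at $x$ by $g(z)=\beta z/(1-\beta z)$. Their values at $x$ lie in $\Omega_i$ and $\Omega_j$. At these points, $H$ is majorized by $\kappa\lambda/(1-\lambda z)$ and $D\Gamma_{l,j}$ by $\beta/(1-\lambda z)^2$, respectively.

The coefficients of
$$\frac1{1-\lambda g(z)}=1+\frac{\beta\lambda z}{1-(1+\lambda)\beta z}$$
are at most those of $1/(1-2\beta\lambda z)$. The product in the lemma is therefore majorized by $\kappa\beta\lambda/(1-2\beta\lambda z)^3$. The $m$-th coefficient of this series is
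$$\kappa\beta\lambda\binom{m+2}2(2\beta\lambda)^m\le\kappa(6\beta\lambda)^{m+1}.$$
□

**Proof of Lemma 3.3:** Let $a=(k,u)$ and $b=(l,v)$. If $k=l$, then $W_{b,a}=(v-u)\eta_kG_{k,k,k}$. If $k<l$, then
$$W_{b,a}=(1-u)\eta_kG_{l,k,k}+\sum_{k<j<l}\eta_jG_{l,j,k}+v\eta_lG_{l,l,k}.$$
This is a convex combination of its values for $u,v\in\{0,1\}$, each of which is zero or a sum occurring in (3.3). In both cases $\|W_{b,a}\|_{k,B}\le\rho$.

Write $x(a)=x(a;s)$ and $d\chi=d\theta+s\,d\eta$. Let $\varphi$ be a $C^1$ map and $c\in I$. The function $a\mapsto\varphi(\Gamma_{c,a}(x(a)))$, $a\le c$, does not change at a jump, because $\Gamma_{c,k+1}\circ\gamma^k=\Gamma_{c,k}$. Integrating its derivative along the arcs gives
$$\varphi(x(c))=\varphi(\Gamma_{c,o}(x_0))+\int_o^cX_a(\varphi\circ\Gamma_{c,a})(x(a))\,d\chi(a).\tag{A.1}$$
With $\varphi=\mathrm{id}$ and $c=b$, this reads
$$x(b)=\Gamma_{b,o}(x_0)+\int_o^bF_{b,a}(x(a))\,d\theta(a)+s\int_o^bF_{b,c}(x(c))\,d\eta(c).\tag{A.2}$$
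Now apply (A.1) with $\varphi=F_{b,c}$. Since $F_{b,c}\circ\Gamma_{c,a}=G_{b,c,a}$,
$$F_{b,c}(x(c))=G_{b,c,o}(x_0)+\int_o^c(X_aG_{b,c,a})(x(a))\,d\chi(a).$$
Integrate over $o\le c\le b$ against $d\eta(c)$, and exchange the order of integration. The result is
$$\int_o^bF_{b,c}(x(c))\,d\eta(c)=W_{b,o}(x_0)+\int_o^b(X_aW_{b,a})(x(a))\,d\chi(a).$$
Substitution into (A.2) gives (3.6). □

**Proof of Lemma 3.4:** Write $x(a;s)=\sum_{j\le q}s^j\xi_j(a)+o(s^q)$. The expansion is uniform in $a$, and the $\xi_j$ are continuous on each arc. Put
$$Y_j=\frac{\sup_a\|\xi_j(a)\|}{A^{j-1}w_j},\qquad Y(z)=\sum_{j=1}^qY_jz^j.$$

Compare the coefficients of $s^j$ in (3.7), for $1\le j\le q$. This expresses $\xi_j(b)-y_j(b)$ as the integral over $a<b$ of the sum of all terms
$$\frac1{m!}D^mQ^i_{b,a}(\xi_0(a))\big[\xi_{j_1}(a),\dots,\xi_{j_m}(a)\big],\qquad i+j_1+\dots+j_m=j,$$
with $i,m\ge0$ and $j_1,\dots,j_m\ge1$. By (3.8) and the inequality for the weights, each term has norm at most $A^{j+1}w_jY_{j_1}\cdots Y_{j_m}$.

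Only the term with $i=0$, $m=1$ contains $\xi_j$, and its norm is at most $A^2\|\xi_j(a)\|$. For the other terms, the products $Y_{j_1}\cdots Y_{j_m}$ add up to $[z^j]\Theta(z,Y(z))$, where
$$\Theta(z,y)=\frac1{(1-z)(1-y)}-1-y=\frac{y^2}{1-y}+\frac z{(1-z)(1-y)}.$$
This coefficient is at least $1$ and involves only $Y_1,\dots,Y_{j-1}$. Consequently,
$$\|\xi_j(b)\|\le A^2\int_{a<b}\|\xi_j(a)\|\,d\nu(a)+(1+\bar m)A^{j+1}w_j\,[z^j]\Theta(z,Y(z)).$$
Gronwall's inequality applies even if $\nu$ has atoms, because the set $\{a_1<\dots<a_m\}$ has product measure at most $\bar m^m/m!$. It gives
$$Y_j\le\Lambda\,[z^j]\Theta(z,Y(z)).\tag{A.3}$$

Let $z_0=1/(16\Lambda^2)$, and let $Y^{(j)}$ be the truncation of $Y$ at degree $j$. We claim that $Y^{(j)}(z_0)\le1/(4\Lambda)$. This is clear for $j=0$. The series $\Theta$ has nonnegative coefficients and $\Lambda\ge1$, so (A.3) and induction give
$$Y^{(j)}(z_0)\le\Lambda\,\Theta\big(z_0,Y^{(j-1)}(z_0)\big)\le\frac1{4\Lambda}\Big(\frac13+\frac{16}{45}\Big)<\frac1{4\Lambda}.$$

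Finally, the coefficient of $s^q$ in $\psi(x((N,1);s))$ has absolute value at most
$$A^qw_q\,[z^q]\frac{Y(z)}{1-Y(z)}\le A^qw_q\,z_0^{-q}\frac{Y(z_0)}{1-Y(z_0)}\le(16A\Lambda^2)^qw_q.$$
This is (3.9). □
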